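# Scheduling jobs of equal length on a faster machine: the threshold is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ jobs of common length $p$ on a single machine, where the cost of each job is an arbitrary function of its start-time. Crama and Spieksma asked for which costs the time-indexed LP-relaxation of this problem has an integral optimum. We determine how much extra speed is needed to attain the LP value for *all* costs. In our model, each job is charged for an interval of length $p$, and the faster machine must process it without interruption inside that interval.

We prove that every LP solution is a convex combination of assignments that are feasible at speed $3/2$. The constant is best possible. For every speed below $3/2$ there is a length $p$ for which this statement fails, and for which it is NP-hard to approximate the optimum within any factor, even with the extra speed.

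The proof at speed $3/2$ rests on a weighted transversal theorem for paths. It is a parity argument and does not give a polynomial algorithm. At speed $7/4$, we find an assignment of cost at most the LP value in polynomial time.

*Keywords:* Scheduling; Time-indexed formulation; Resource augmentation; Independent transversals

## 1. Introduction

Crama and Spieksma (1996) introduced the following problem, called SEL. There are $n$ jobs of length $p$ and a horizon $[0,T]$; we assume $T\ge 2p$. A job that starts in period $t\in\{1,\dots,T-p+1\}$ occupies the interval $I_t=[t-1,\,t-1+p]$, and starting job $j$ in period $t$ costs $c_{jt}$. A cheapest schedule without overlaps is sought. The time-indexed relaxation is

$$\min\ \sum_{j}\sum_t c_{jt}x_{jt}$$

$$\text{subject to}\quad \sum_t x_{jt}=1\qquad (j=1,\dots,n),\tag{1.1}$$

$$\sum_j\sum_{t=r}^{r+p-1}x_{jt}\le 1\qquad (r=1,\dots,T-2p+2),\tag{1.2}$$

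$$x\ge 0.\tag{1.3}$$

Let $Q$ be the polytope (1.1)–(1.3), and let LP be the optimal value.

An *assignment* is a 0–1 solution of (1.1). It gives each job $j$ a period $t(j)$ and costs $\sum_j c_{j,t(j)}$. We call it *$s$-feasible* if there are non-overlapping intervals of length $p/s$, one for each job, such that the interval of job $j$ lies in $I_{t(j)}$. Let $P^s$ be the convex hull of the $s$-feasible assignments, and let $\mathrm{OPT}_s$ be their least cost. Thus $\mathrm{OPT}_1$ is the optimum of SEL, and $P^1\subseteq Q$.

On the faster machine, no job starts before $I_{t(j)}$ or ends after it. For release dates and nondecreasing costs, this is therefore ordinary speed augmentation (Kalyanasundaram and Pruhs, 2000). In the circuit-board application behind SEL, it corresponds to placing narrower feeders inside the slots reserved for them.

Our main result is that

$$P^1\subseteq Q\subseteq P^{3/2},\qquad\text{and hence}\qquad \mathrm{OPT}_{3/2}\le \mathrm{LP}\le \mathrm{OPT}_1\ \text{ for every cost function.}$$

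In Section 2, we show that $3/2$ cannot be lowered: not for this relaxation and, unless P = NP, not for any lower bound computable in polynomial time. In Section 3, we derive the main result from a theorem on stable transversals in paths. Section 4 contains the construction on which that theorem rests. Section 5 gives a polynomial rounding algorithm for speed $7/4$.

The model (1.1)–(1.3) is a special case of that of Sousa and Wolsey (1992). Crama and Spieksma proved SEL NP-hard for $p=2$, described several classes of facets, and found classes of costs for which the relaxation is exact. Further such classes are due to Verma and Dessouky (1998) and van den Akker et al. (2010). For jobs of arbitrary length, Bansal et al. (2007) obtained constant-factor guarantees at constant speed for several min-sum objectives.

For SEL, the inclusion $Q\subseteq P^2$ is easy. Cut the horizon into slots of length $p/2$ and send each period $t$ to the first slot inside $I_t$. This turns a point of $Q$ into a fractional matching of jobs to slots. We know of no earlier bound below 2 for arbitrary costs.

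Our transversal theorem (Theorem 3.2) says that a fractional transversal of a path, with weight at most 1 on any three consecutive vertices, is a convex combination of stable transversals. Three earlier results are close to it.

- The existence of *one* stable transversal follows from the topological Hall theorem (Aharoni and Haxell, 2000; for chordal graphs see Aharoni et al., 2002). This gives feasibility at speed $3/2$, but no control of the cost.
- The case in which all weights equal $1/3$ follows from the cycle-plus-triangles theorem of Fleischner and Stiebitz (1992).
- Aharoni et al. (2007) obtain the weighted conclusion in every graph, provided that each open neighbourhood has weight at most $1/2$. Graf et al. (2021) give an algorithm when this bound is a constant below $1/2$. The hypothesis does not follow from (1.2); on a uniformly weighted path it requires weight $1/4$ instead of $1/3$.

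Aharoni and Gorelik (2017) prove a related weighted duality, in which the transversal is allowed to remain fractional.

## 2. Complexity of SEL at speeds below 3/2

**Theorem 2.1.** *For every $s$ with $1\le s<3/2$ there is a length $p$ such that, for costs $c_{jt}\in\{0,1\}$, it is NP-hard to distinguish instances with $\mathrm{OPT}_1=0$ from instances with $\mathrm{OPT}_s\ge1$.*

**Proof.** Choose $k\ge3$ so large that $p=3(k-1)$ satisfies $3p/s>2p+1$. We describe a gadget on the time interval $[0,(k+1)p]$, using start-times rather than periods. Put

$$a_i=ip\quad(i=0,\dots,k),\qquad b_i=p/3+(i-1)(p+1)\quad(i=1,\dots,k).$$

Then $a_{i-1}<b_i<a_i$ and $b_1-a_0=a_k-b_k=p/3$. Since $2p/s>4p/3$ and $3p/s>2p+1$, an $s$-feasible assignment cannot use

- both $a_0$ and $b_1$,
- both $b_k$ and $a_k$, or
- all three of $b_i$, $a_i$ and $b_{i+1}$.

The gadget has jobs $J_0,\dots,J_{k-2}$. Job $J_i$ costs 0 at $a_i$ and at $b_{i+2}$, and 1 elsewhere. The remaining times $b_1$, $a_{k-1}$ and $a_k$ are called *ports*.

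Suppose that an $s$-feasible assignment of cost 0 uses $b_1$. Then $a_0$ is unavailable, so $J_0$ uses $b_2$. Then $a_1$ is unavailable, so $J_1$ uses $b_3$, and so on. Hence all of $b_1,\dots,b_k$ are used, and neither $a_{k-1}$ nor $a_k$ is used. On the other hand, the times $a_i$ are compatible with each other at speed 1, and so are the times $b_i$.

Satisfiability is NP-complete when every variable occurs at most three times (Tovey, 1984). After removing pure literals and renaming, every variable occurs once negated and at most twice unnegated. Take one gadget for each variable, on consecutive time intervals. Reserve its port $b_1$ for the negated occurrence, and its ports $a_{k-1}$ and $a_k$ for the unnegated ones. Add one job for each clause, with cost 0 at the ports of its literals and cost 1 elsewhere.

Given a satisfying truth assignment, put the jobs of true variables at the times $a_i$ and those of false variables at the times $b_i$. Put each clause job at the port of a true literal. This is a schedule of cost 0 at speed 1.

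Conversely, take an $s$-feasible assignment of cost 0, and declare a variable false exactly when its port $b_1$ is used. Every clause job then sits at the port of a true literal. □

The failure of the relaxation below speed $3/2$ needs no complexity assumption.

**Example 2.1.** Apply the construction to $(u\vee u)\wedge(v\vee v)\wedge(\bar u\vee\bar v)$. The formula is unsatisfiable, so $\mathrm{OPT}_s\ge1$. Each job has two start-times of cost 0; give each of them weight $1/2$. Any $p$ consecutive periods contain at most one time $a_i$ and at most one time $b_i$. So this point lies in $Q$, and $\mathrm{LP}=0$. In particular, $Q\not\subseteq P^s$.

## 3. The LP-relaxation of SEL at speed 3/2

**Theorem 3.1.** *For all $n$, $p$ and $T\ge2p$, we have $Q\subseteq P^{3/2}$.*

Let $G$ be a graph whose vertex set $V$ is partitioned into classes $V_1,\dots,V_n$. A *stable transversal* is a stable set with exactly one vertex in each class. We write $N[v]$ for the closed neighbourhood of $v$, and $x(S)=\sum_{v\in S}x_v$.

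**Theorem 3.2.** *Let $G$ be a disjoint union of paths and cliques. Let $x\ge0$ satisfy $x(V_j)=1$ for all $j$ and $x(N[v])\le1$ for all $v$. Then $x$ is a convex combination of incidence vectors of stable transversals.*

**Proof of Theorem 3.1 from Theorem 3.2.** Let $x\in Q$. Put $\gamma(t)=\lceil 3(t-1)/p\rceil$, and let $y_i$ be the sum of all $x_{jt}$ with $\gamma(t)=i$. Three consecutive values of $\gamma$ cover at most $p$ consecutive periods. Hence $y_{i-1}+y_i+y_{i+1}\le1$ by (1.2).

Form a graph from a path $u_0,u_1,\dots$ and, for each $i$, a clique consisting of a vertex $\bar u_i$ and all pairs $(j,t)$ with $\gamma(t)=i$. The classes are the sets $\{u_i,\bar u_i\}$ and, for each job $j$, the set of its pairs $(j,t)$. Give $(j,t)$ weight $x_{jt}$, give $u_i$ weight $y_i$, and give $\bar u_i$ weight $1-y_i$. Theorem 3.2 applies to these weights.

A stable transversal that contains a pair $(j,t)$ with $\gamma(t)=i$ avoids $\bar u_i$, and therefore contains $u_i$. So it defines an assignment in which the numbers $\gamma(t(j))$ differ pairwise by at least 2. Process job $j$ from time $\gamma(t(j))\,p/3$ for $2p/3$ time units. These intervals do not overlap, and each lies in the required interval $I_{t(j)}$. □

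The same proof covers parallel machines, with one path for each machine. The costs and the common job length may then depend on the machine.

The proof also gives information at unit speed. For $p=3$, the starting periods that it produces differ by at least 2. Thus every fractional schedule for length 3 is a convex combination of true schedules for length 2, with no start-time moved. It therefore satisfies every valid inequality for length 2.

We turn to Theorem 3.2. A *chain of size $d$* is a formal sum, modulo 2, of symbols $[M]$, where $M$ is a stable set with $d$ elements. Its boundary is defined by $\partial[M]=\sum_{v\in M}[M-v]$. A chain with boundary 0 is a *cycle*. For $h\in\mathbb R^V$, put

$$\alpha(G,h)=\max\{h\cdot y:\ y\ge0,\ y(N[v])\le1\text{ for all }v\}.$$

A *certificate* for $G$ consists of a finite family of polyhedral cones in $\mathbb R^V$, closed under taking facets, and a chain $\chi(\sigma)$ of size $\operatorname{codim}\sigma$ for each cone $\sigma$. We require:

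- **(C1)** The only cone of codimension 0 is $\{h\le0\}$, and its chain is $[\emptyset]$.
- **(C2)** $\partial\chi(\sigma)=\sum_\tau\chi(\tau)$, where $\tau$ ranges over the cones that have $\sigma$ as a facet.
- **(C3)** If $h\in\sigma$ and $M$ occurs in $\chi(\sigma)$, then $h\ge0$ on $M$ and $h(M)\ge\alpha(G,h)$.

A certificate does not depend on the partition. To use it, we subtract a price from the weights of each class. The $n$ prices allow us to reach a cone of codimension $n$, and a parity count finds a transversal in its chain.

**Lemma 3.3.** *Every disjoint union of paths and cliques has a certificate.*

**Proof.** For a disjoint union of two graphs with certificates, take the cones $\sigma_1\times\sigma_2$. Take the chains $\chi(\sigma_1)\chi(\sigma_2)$, where $[M_1][M_2]=[M_1\cup M_2]$. Condition (C1) is clear, (C2) is the product rule for $\partial$, and (C3) holds because $\alpha$ is additive over components.

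For a clique, take the cones

$$C_Z=\{h:\ h\le0,\ h=0\text{ on }Z\}\qquad(Z\subseteq V),$$

$$D_U=\{h:\ h=\lambda\text{ on }U\text{ and }h\le\lambda,\text{ for some }\lambda\ge0\}\qquad(|U|\ge2).$$

The facets of $C_Z$ are the cones $C_{Z+v}$. The facets of $D_U$ are the cones $D_{U+v}$ and $C_U$. Put

$$\chi(C_\emptyset)=[\emptyset],\qquad\chi(C_{\{v\}})=[v],\qquad\chi(D_{\{u,v\}})=[u]+[v],$$

and let all other chains be 0. Conditions (C1)–(C3) are immediate.

Paths are treated in Section 4. □

**Proof of Theorem 3.2.** By separation, it suffices to find, for each $w\in\mathbb R^V$, a stable transversal $M$ with $w(M)\ge w\cdot x$.

Add an isolated vertex $z_j$ to each class $V_j$, with $x_{z_j}=0$. Make the weights $w_{z_j}$ so low that every transversal containing one of these vertices has weight below $w\cdot x$. Fix a certificate for the enlarged graph and a number $K>\max_v w_v$. For $\pi\in\mathbb R^n$, define $h(\pi)_v=w_v-\pi_j$ for $v\in V_j$. Put

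$$E_i=\{h(\pi):\ \pi_j=K\text{ for all }j>i\},\qquad F_i=\{h(\pi)\in E_i:\ \pi_i\le K\}.$$

There are finitely many transversals, so we may perturb $w$ slightly. By avoiding finitely many proper affine subspaces, we obtain the following property.

$(*)$ For every $i$ and every cone $\sigma$, the set $E_i\cap\operatorname{span}\sigma$ is empty or has dimension $i-\operatorname{codim}\sigma$.

For a chain $\chi$ of size $i$, let $\rho_i(\chi)$ be the number, modulo 2, of its sets that are transversals of $V_1,\dots,V_i$. Let $\nu_i$ be the sum of $\rho_i(\chi(\sigma))$ over all cones $\sigma$ of codimension $i$ that meet $E_i$. By (C1), $\nu_0=1$. We show that $\nu_i=\nu_{i-1}$ for $i\ge1$.

On $E_i\setminus F_i$, all coordinates in $V_i$ are negative. By (C3), only cones meeting $F_i$ contribute to $\nu_i$, and the sets in their chains lie in $V_1\cup\dots\cup V_i$. An $i$-subset of this union contains exactly one transversal of $V_1,\dots,V_{i-1}$ if it is a transversal of $V_1,\dots,V_i$. Otherwise it contains zero or two. So $\rho_i(\chi(\sigma))=\rho_{i-1}(\partial\chi(\sigma))$ for these cones, and (C2) gives

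$$\nu_i=\sum_{\operatorname{codim}\tau=i-1}\rho_{i-1}(\chi(\tau))\,f(\tau),\tag{3.1}$$

where $f(\tau)$ is the number of facets of $\tau$ that meet $F_i$.

Fix $\tau$ with $\rho_{i-1}(\chi(\tau))=1$, and let $M$ be a transversal of $V_1,\dots,V_{i-1}$ occurring in $\chi(\tau)$. We claim that $S=\tau\cap F_i$ is bounded. Let $h(\pi)\in S$. Then $\pi_i\le K$, and $\pi_j<K$ for $j<i$ because $h(\pi)\ge0$ on $M$.

Let $y$ equal 1 on $z_1,\dots,z_i$, agree with $x$ on the rest of $V_1\cup\dots\cup V_i$, and vanish elsewhere. This vector is feasible in the definition of $\alpha$, and $y(V_j)=2$ for $j\le i$. So (C3) gives $h(\pi)(M)\ge h(\pi)\cdot y$, that is,

$$\sum_{j<i}\pi_j+2\pi_i\ \ge\ w\cdot y-w(M).$$

Together with the upper bounds on $\pi$, this proves the claim.

By $(*)$, the set $S$ lies on a line. This line meets $E_{i-1}$, and the span of each facet of $\tau$, in at most one point. No point of $S$ lies on two facets, since $E_i$ misses all cones of codimension $i+1$. No point of $S$ lies on both a facet and $E_{i-1}$, since $E_{i-1}$ misses all cones of codimension $i$.

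Hence $S$ is empty or is a segment with two distinct ends. Its ends are precisely its points on facets of $\tau$ or in $E_{i-1}$. It follows that $f(\tau)$ is odd exactly when $\tau$ meets $E_{i-1}$. By (3.1), $\nu_i=\nu_{i-1}$.

We conclude that $\nu_n=1$. So there are a cone $\sigma$, a point $h(\pi)\in\sigma$ and a stable transversal $M$ occurring in $\chi(\sigma)$. By (C3), $h(\pi)(M)\ge h(\pi)\cdot x$. Adding $\sum_j\pi_j$ to both sides gives $w(M)\ge w\cdot x$. □

## 4. A certificate for paths

Let $H$ be a path with vertices $1,\dots,k$, possibly with $k=0$. We call $0$ and $k+1$ its *markers*; they are not vertices. We build the certificate by repeatedly removing the vertices of largest weight.

The *runs* of a vertex set $U$ are its maximal intervals. We call $U$ *foldable* if it is nonempty and no run has length $\equiv1\pmod3$. For each run of length $\equiv2\pmod 3$, link the two vertices or markers that flank it. These links partition the markers and the vertices outside $U$ into *groups*.

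The groups that contain no marker, taken from left to right, are the vertices of a new path $H/U$. A vertex of $H$ that forms a group by itself is called *single*, and we identify it with its group.

Suppose that $h=\lambda$ on $U$ and $h\le\lambda$ everywhere. We define weights $h'$ on $H/U$ by adding up deficits:

$$\lambda-h'_g=\sum_{v\in g}(\lambda-h_v).\tag{4.1}$$

Thus $h'_g\le h_v\le\lambda$ for $v\in g$, and $h'_v=h_v$ if $v$ is single.

**Example 4.1.** Let $H$ be the path $a,b,c,d$, and let $U=\{b,c\}$. Then $H/U$ has one vertex $g=\{a,d\}$, of weight $h_a+h_d-\lambda$. The construction below lifts $[\emptyset]$ to $[b]+[c]$, and it lifts $[g]$ to $[bd]+[ad]+[ac]$. In both cases, every lifted set weighs at least $\lambda$ more than the set it comes from.

This simplest fold resembles the struction of Ebenegger et al. (1984). It also corresponds to the suspension of a stable set complex under edge subdivision (Csorba, 2009). The main work is to make all folds compatible when weights are tied. We use three facts.

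**(F1)** *Let $U$ be foldable and $v\notin U$. Then $U+v$ is foldable if and only if $v$ is not single. In that case the groups of $U+v$ are those of $U$ with $v$ deleted, so $H/(U+v)=H/U$.*

Indeed, the two runs next to $v$, possibly empty, have lengths $\equiv0$ or $2$. The merged run has length $\equiv1$, $0$ or $2$ according as none, one or both of them have length $\equiv2$.

**(F2)** *Let $A$ be foldable in $H$, and let $B$ be a set of single vertices that is foldable in $H/A$. Then $U=A\cup B$ is foldable in $H$, and $H/U=(H/A)/B$. Each group of $U$ is the union of the corresponding groups of $A$.*

Indeed, the runs of $A$ next to a single vertex have length $\equiv0$. So each run of $B$ extends to a run of $U$ of the same length modulo 3, and the other runs of $A$ are unchanged. We call such a pair $(A,B)$ a *split* of $U$. When $h=\lambda$ on the larger set, the weights (4.1) agree under the identifications in (F1) and (F2).

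The stable sets of a path with $m\ge1$ vertices form a complex that is contractible if $m\equiv1\pmod3$. Otherwise it is homotopy equivalent to a sphere of dimension $\lceil m/3\rceil-1$ (Kozlov, 1999). Disjoint unions of graphs correspond to joins of complexes, which gives the third fact. A chain is *supported in* $W$ if all its sets lie in $W$.

**(F3)** *Let $W$ be a nonempty vertex set. Every cycle supported in $W$ is the boundary of a chain supported in $W$, except possibly when $W$ is foldable and the cycle has size $\beta(W)$. Here $\beta(W)=\sum\lceil m/3\rceil$, summed over the lengths $m$ of the runs of $W$.*

**Lemma 4.1.** *Let $U$ be foldable, $\lambda\ge0$, $h=\lambda$ on $U$ and $h\le\lambda$. Then*

$$\alpha(H,h)\le(|U|-1)\lambda+\alpha(H/U,h').$$

**Proof.** The constraints defining $\alpha$ form an interval matrix. Hence $\alpha(H,h)=h(O)$ for a set $O$ whose elements are pairwise at distance at least 3. We use induction on $|U|$.

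Let $U=\{b,c\}$, flanked by $a$ on the left and $d$ on the right. If $a,d\in O$, replace them by their group. This lowers the weight by exactly $\lambda$ and keeps all distances at least 3.

Otherwise $O$ contains at most one of $a,b,c,d$. Delete from $O$ its last element not exceeding $d$, if there is one. The weight drops by at most $\lambda$, and the remaining set avoids $a,b,c,d$. Two remaining elements on opposite sides of $U$ had the deleted element between them. They are therefore at distance at least 6 in $H$, and at least 3 in $H/U$.

If $U$ is a single run of length 3, drop one of its ends and use (F1). In all other cases $U$ has a split $(A,B)$. Take for $A$ the first run if there are several, and the first three vertices otherwise. Now apply the induction hypothesis to $A$ and to $B$. □

We next define the cones. A *flag* is a sequence $(U_1,\dots,U_r;Z)$ with $r\ge0$ and the following properties. With $H_0=H$, each $U_i$ is foldable in $H_{i-1}$ and $H_i=H_{i-1}/U_i$. The set $Z$ is any vertex set of $H_r$.

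The *cone* of this flag consists of all $h=h^0$ for which there are $\lambda_1,\dots,\lambda_r\ge0$ such that

$$h^{i-1}=\lambda_i\text{ on }U_i,\quad h^{i-1}\le\lambda_i,\quad h^i=(h^{i-1})'\qquad(i=1,\dots,r),$$

$$h^r=0\text{ on }Z,\qquad h^r\le0.$$

We put $U_{r+1}=Z$ and $\lambda_{r+1}=0$.

**Lemma 4.2.** *The cone of a flag has codimension $|Z|+\sum_{i\le r}(|U_i|-1)$, and distinct flags have distinct cones. Its facets are the cones of the flags obtained by one of the following operations:*

(a) *add a non-single vertex to some $U_i$ with $i\le r$, or add any vertex to $Z$;*

(b) *for some $i\le r$ such that all vertices of $U_{i+1}$ are single with respect to $U_i$, replace $U_i$ and $U_{i+1}$ by their union. For $i=r$, this union becomes the new $Z$.*

**Proof.** On the subspace defined by the equations, all $\lambda_i$ and $h^i$ are linear functions of $h$. The cone is cut out of this subspace by the inequalities

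$$h^{i-1}_v\le\lambda_i\ \ (v\notin U_i\text{ not single}),\qquad h^r_v\le0\ \ (v\notin Z),\qquad\lambda_i\ge\lambda_{i+1}.\tag{4.2}$$

The inequalities for single vertices follow from these by backward induction on $i$.

Points of the subspace can be generated backwards. Choose $h^r$ first. Then, for $i=r,\dots,1$, choose $\lambda_i$ and divide each deficit $\lambda_i-h^i_g$ among the members of $g$. Vertices grouped with a marker receive arbitrary deficits. Step $i$ introduces $1+|H_{i-1}|-|U_i|-|H_i|$ parameters, which gives the stated codimension.

The choices can be made so that all inequalities (4.2) are strict. At such a point, $U_i$ is the set of maximizers of $h^{i-1}$, its level $\lambda_i$ is positive, and $Z$ is the zero set of $h^r\le 0$. So the cone determines the flag.

Every facet arises by making one inequality in (4.2) tight. For the first two kinds of inequality, this is operation (a), by (F1). The face $\lambda_i=\lambda_{i+1}$ is given by operation (b) if all vertices of $U_{i+1}$ are single; for $i<r$ this uses (F2). Both operations raise the codimension by exactly one.

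Finally, suppose that $U_{i+1}$ contains a non-single group $g$. Then $\lambda_i=\lambda_{i+1}$ forces $h^{i-1}_v=\lambda_i$ for all $v\in g$, by (4.1). This face is properly contained in a facet of type (a), so it is not a facet. □

We say that a flag $\psi$ *covers* a flag $\varphi$ if the cone of $\varphi$ is a facet of the cone of $\psi$. By Lemma 4.2 and (F1), the flags covering $(U_1,\dots,U_r;Z)$ are obtained in four ways:

- replace some $U_i$ by a foldable set $U_i-v$;
- replace some $U_i$ by a split;
- replace $Z$ by a set $Z-v$;
- replace $Z$ by $(A;B)$, where $Z=A\cup B$, the set $A$ is foldable, and $B$ is a possibly empty set of vertices that are single with respect to $A$.

In any polyhedral cone, a face whose dimension is two less than that of the cone lies in exactly two facets. Hence:

**(D)** *Starting from a given flag and passing twice to a covering flag, we reach every flag an even number of times.*

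**Lemma 4.3.** *For every path $H$ and every foldable set $U$, there is a linear map $\Phi_U$ from the chains of $H/U$ to the chains of $H$ with the following properties.*

(i) *For each stable set $L$ of $H/U$, the chain $\Phi_U[L]$ has size $|L|+|U|-1$ and is supported in $W_L=U\cup\bigcup_{g\in L}g$.*

(ii) *We have $\partial\Phi_U+\Phi_U\partial=R_U$, where*

$$R_U=\sum_{v:\ U-v\text{ foldable}}\Phi_{U-v}\ +\sum_{\text{splits }(A,B)\text{ of }U}\Phi_A\Phi_B .$$

**Proof.** We use induction on $|U|$, for all paths at once. The map $R_U$ is then already defined. By (i), (F1) and (F2), the chain $R_U[L]$ has size $|L|+|U|-2$ and is supported in $W_L$.

The terms of $R_U$ correspond to the flags covering $(U;\emptyset)$. The operation $X\mapsto\partial X+X\partial$ obeys the product rule. So, by the induction hypothesis, $\partial R_U+R_U\partial$ is the sum of the products of maps $\Phi$ attached to the flags reached in two covering steps. By (D), this sum vanishes. Thus $\partial R_U=R_U\partial$.

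We now define $\Phi_U[L]$ by induction on $|L|$, as in the method of acyclic carriers. Put

$$z=R_U[L]+\Phi_U\partial[L].$$

This chain is supported in $W_L$. It is a cycle, because (ii) already holds on $\partial[L]$:

$$\partial z=R_U\partial[L]+\big(R_U\partial[L]+\Phi_U\partial\partial[L]\big)=0.$$

We must choose $\Phi_U[L]$, supported in $W_L$, with boundary $z$.

Suppose that $L\ne\emptyset$, and take $g\in L$. The members of $g$, together with the runs of $U$ between them, form an interval of length $\equiv1\pmod3$. The runs of $U$ at its two ends, possibly empty, have length $\equiv0$. Beyond them lie members of the two neighbouring groups, which are not in $L$ because $L$ is stable. So $W_L$ has a run of length $\equiv1$, and (F3) provides the required chain.

Suppose now that $L=\emptyset$. If $U=\{b,c\}$, then $R_U=0$, and we choose

$$\Phi_U[\emptyset]=[b]+[c].\tag{4.3}$$

For larger $U$, fact (F3) applies unless $|U|-2=\beta(U)$. The quantity $m-\lceil m/3\rceil$ equals 1 for $m=2$, equals 2 for $m=3$, and is at least 3 for $m\ge5$. So only two cases remain.

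If $U$ is one run $\{a,b,c\}$, then $z=([a]+[b])+([b]+[c])=\partial[ac]$.

If $U$ consists of two runs $A=\{b,c\}$ and $B=\{e,f\}$, then $R_U=\Phi_A\Phi_B+\Phi_B\Phi_A$. The chain $\Phi_A[e]$ has size 2, is supported in $\{b,c,e\}$, and has boundary $[b]+[c]$. Hence it equals $[be]+[ce]$, and similarly for $f$. It follows that

$$\Phi_A\Phi_B[\emptyset]=[be]+[ce]+[bf]+[cf].$$

By symmetry, $\Phi_B\Phi_A[\emptyset]$ is the same chain. So $z=0$. □

**Theorem 4.4.** *Put $\Theta_Z=[Z]$ if $Z$ is stable, and $\Theta_Z=0$ otherwise. The cones of all flags of $H$, with the chains*

$$\chi(U_1,\dots,U_r;Z)=\Phi_{U_1}\cdots\Phi_{U_r}\Theta_Z,$$

*form a certificate for $H$.*

**Proof.** By Lemmas 4.2 and 4.3, the family is closed under taking facets, the chains have the right sizes, and (C1) holds.

*Condition (C2).* Move $\partial$ through the product using Lemma 4.3(ii). This produces the chains of all covering flags in which some $U_i$ is changed, together with the term $\Phi_{U_1}\cdots\Phi_{U_r}\partial\Theta_Z$. So it suffices to prove, in every path, that

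$$\partial\Theta_Z=\sum_{v\in Z}\Theta_{Z-v}+\sum_{(A;B)}\Phi_A\Theta_B,\tag{4.4}$$

where $(A;B)$ ranges over the decompositions of $Z$ in the fourth covering rule. We use induction on $|Z|$.

If $Z$ is stable, then it has no foldable subset, and (4.4) is the definition of $\partial$. If $Z$ consists of two adjacent vertices, then the right-hand side vanishes by (4.3).

Now let $Z$ be non-stable with $|Z|\ge3$. The right-hand side of (4.4) is the sum of the chains of the flags covering $(\,;Z)$. By the induction hypothesis, (C2) holds for these flags. By (D), the right-hand side is therefore a cycle. By Lemma 4.3(i), it consists of stable $(|Z|-1)$-subsets of $Z$. The only nonzero sum of $(|Z|-1)$-subsets of $Z$ with boundary 0 is the sum of all of them, and at least one of them is not stable. So the right-hand side is 0, as required.

*Condition (C3).* We use induction on $r$. For $r=0$, we have $h\le0$, so $\alpha(H,h)=0$; moreover $h=0$ on $Z$.

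Let $r\ge1$, and write $U=U_1$ and $\lambda=\lambda_1$. A set $M$ occurring in the chain of the flag occurs in $\Phi_U[L]$ for some $L$ in the chain of $(U_2,\dots,U_r;Z)$. The vector $h'$ lies in the cone of this shorter flag. Hence $h'\ge0$ on $L$, and $h'(L)\ge\alpha(H/U,h')$.

Since $M\subseteq W_L$, every $v\in M$ has $h_v=\lambda\ge0$ or $h_v\ge h'_g\ge0$ for some $g\in L$. Moreover, all deficits are nonnegative and vanish on $U$. So

$$\begin{aligned}h(M)&=\lambda|M|-\sum_{v\in M}(\lambda-h_v)\\&\ge\lambda\,(|L|+|U|-1)-\sum_{g\in L}(\lambda-h'_g)\\&=(|U|-1)\lambda+h'(L).\end{aligned}$$

By Lemma 4.1, this is at least $\alpha(H,h)$. □

This completes the proofs of Lemma 3.3 and of Theorems 3.1 and 3.2.

## 5. A rounding algorithm for SEL

Theorem 3.1 gives a number between $\mathrm{OPT}_{3/2}$ and $\mathrm{OPT}_1$ in polynomial time. It does not give the assignment in polynomial time. Iterated rounding (see Lau et al., 2011) does so at a higher speed, which is still below 2.

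**Theorem 5.1.** *If $Q\ne\emptyset$, then a $7/4$-feasible assignment of cost at most $\mathrm{LP}$ can be found in polynomial time.*

**Proof.** Cut the time axis into half-open *blocks* of length $5p/7$. A pair $(j,t)$ belongs to the block that contains $t-1$. Two pairs *clash* if they belong to the same block, or if their periods differ by less than $p/7$. Note that a pair can clash with pairs from at most one block other than its own.

An assignment without clashes is $7/4$-feasible. To see this, sort its periods as $t_1<\dots<t_n$, and process the jobs in this order, each as early as possible. Every job ends in time provided that

$$t_{i+m}-t_i\ \ge\ (m+1)\frac{4p}{7}-p=(4m-3)\frac p7\qquad\text{for all }i\text{ and all }m\ge1.$$

For $m=1$, this holds because there are no clashes. For $m\ge2$, the pairs lie in distinct blocks, so $t_{i+m}-t_i>(5m-5)p/7\ge(4m-3)p/7$.

Let $S$ be a set of pairs. For each block $B$ that meets $S$, let $W_B$ consist of $S\cap B$ and all pairs of $S$ that clash with a pair of $S\cap B$. Consider the linear program

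$$\min\ \{c\cdot x:\ x\in\mathbb R_+^S,\ \ (1.1),\ \ x(W_B)\le1\text{ for all }B\}.\tag{5.1}$$

Each set $W_B$ involves at most $p$ consecutive periods. So, when $S$ is the set of all pairs, every point of $Q$ is feasible for (5.1).

Starting from this set $S$, find an optimal vertex $x$, replace $S$ by its support, and repeat. The sets $W_B$ only shrink, so $x$ remains feasible and the cost never rises. After at most $nT$ rounds, we reach a vertex $x$ that is positive on all of $S$. We claim that it is integral.

Call a pair *alone* if it is the only pair of $S$ in its block. Partition $S$ into *units* of three types:

1. a set $S\cap B$ with at least two elements;
2. two pairs that are both alone and clash with each other;
3. any other pair that is alone.

A unit of type 1 accounts for one constraint $x(W_B)\le1$. So does a unit of type 2, since its two constraints coincide. The constraint of a unit of type 3 is redundant. It follows from the constraint of the block with which the pair clashes or, if there is no such block, from (1.1).

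Let $u$ be the number of units of types 1 and 2, and let $v$ be the number of units of type 3. Every unit has weight at most 1, so $n\le u+v$. Since $x$ is a vertex with no zero coordinate,

$$2u+v\ \le\ |S|\ \le\ n+u\ \le\ 2u+v.$$

Thus $n=u+v$, and every unit has weight exactly 1. As $x$ is positive on $S$, the constraint of a unit of type 1 or 2 involves no pair outside that unit. These constraints therefore have disjoint supports. Together with (1.1), they form a bipartite matching system, so $x$ is integral.

Any two clashing pairs of $S$ lie in a common set $W_B$. Hence the assignment $x$ has no clashes. □

We leave open whether an assignment as in Theorem 3.1 can be found in polynomial time. A polynomial algorithm for Theorem 3.2 would in particular find a stable transversal of any path partitioned into triples. This is the path version of the cycle-plus-triangles search problem, whose complexity Haviv (2021) lists as open.
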